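\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage[square]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Expect}{\mathbf{E}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Learning with Clustered Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider least squares regression where the coefficients of the predictor may take only $Q$ distinct values. Roulet, Fogel, d'Aspremont and Bach showed that projected gradient converges linearly on random instances of this problem, using a singular value theorem and a union bound over triples of partitions of the features. We prove their result in full with neither tool. The feasible subspaces are so numerous that it costs less to control their common span than to enumerate them, and this span can be controlled by testing one random direction. The proof is self-contained and has explicit constants. In dimension $d$, it also lowers their sample size from order $d\log Q$ to order $d$, which we show is optimal for their contraction factor.
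\end{abstract}

\maketitle

\section{Introduction}
Forcing groups of features to share a weight makes a linear model smaller and easier to read. The constraint is not convex, but projecting on it is a one-dimensional k-means problem that can be solved exactly. \citet{Roul15} proved that the resulting projected gradient method recovers the true predictor at a linear rate, up to the noise level (see also \citet{Roul17}). Their result has two parts. A deterministic bound, their Proposition~4.1, controls the error by two restricted norms of the design matrix. A probabilistic bound, their Proposition~4.2, estimates these norms for sub-Gaussian data.

Bounds of the first kind go back to Iterative Hard Thresholding \citep{Blum09a}. Versions for general constraints, with differently restricted constants, appear in \citet{Oyma15} and \citet{Trao24}. The shortest argument we know is the one given by \citet{Fouc12} for sparse vectors, which expands a square. It carries over to clustered vectors and replaces the computation with nested projectors in \citet{Roul15} by one inequality. We use it as it is, and do not claim to improve on it.

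What remains of the difficulty is in the probabilistic part, and this is where our simplification lies. The usual route for a union of subspaces \citep{Bara08,Blum09b} stacks two union bounds. The inner one runs over a net of the sphere in a fixed subspace, and \citet{Roul15} import it through \citep[Theorem~5.39]{Vers10}. The outer one runs over pairs and triples of subspaces. We remove both.

First, we observe that the number $N$ of partitions of $d$ features into $Q\geq2$ groups is at least $2^{d-Q}$. \citet{Roul15} derive such a bound from estimates on Stirling numbers and read it as a limitation of their result. Here it drives the proof: the term $\log N$ in the statement already pays for the ambient dimension, so all restricted norms can be bounded by the norm of a single matrix.

We then bound this norm without a net. The quadratic form of a symmetric matrix reaches half the norm on a double cone of half-angle $\pi/6$, so a large norm is detected by a random direction, and Fubini's theorem concludes. Estimating a maximum from values at random points is an old idea \citep{Dixo83,Barv02}, and the volume ratio we use is the one behind the standard bound on the size of nets. The closest argument is that of \citet[Proposition~2]{Zhiv21}, who also replaces nets by uniform measures on balls, through the variational formula for entropy. We do not need this formula, and use only a scalar Chernoff bound, which we prove.

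Finally, we show that this shortcut gives the right number of samples. Order $d$ samples suffice for all $Q$ at once, as the width bounds of \citet{Oyma15} would also give for Gaussian data, and no design has a contraction factor below one with fewer than $0.29\,d$ samples. We end with the case of sparse and clustered predictors.

\section{Learning \& clustering features}
Let $X=(x_1,\ldots,x_n)^T\in\reals^{n\times d}$ and $1\leq Q\leq d$, and let $\WW$ be the set of vectors in $\reals^d$ with at most $Q$ distinct coefficients. We observe $y=Xw^*+\eta$, with $w^*\in\WW$ and an arbitrary noise vector $\eta\in\reals^n$, and consider the problem
\[
\begin{array}{ll}
\mbox{minimize} & \frac{1}{2n}\|Xw-y\|_2^2\\
\mbox{subject to} & w\in\WW,
\end{array}
\]
in the variable $w\in\reals^d$.

Given a partition of the features into exactly $Q$ nonempty groups, the vectors that are constant on each group form a subspace of dimension $D=Q$. We write $\EE_1$ for the collection of these subspaces and $N$ for their number. Their union is $\WW$. For $p=2,3$, let
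\[
\EE_p=\{\UU_1+\cdots+\UU_p \;:\; \UU_1,\ldots,\UU_p\in\EE_1\}.
\]
For a subspace $\UU$, the columns of $\Pi_\UU$ form an orthonormal basis of $\UU$. We set
\[
A=I-\frac1nX^TX
\qquad\mbox{and}\qquad
\|A\|_\UU=\Big\|I-\frac1n\Pi_\UU^TX^TX\Pi_\UU\Big\|_2 .
\]
Thus $\|A\|_\UU$ is the maximum of $u^TAv$ over unit vectors $u,v\in\UU$, and it is nondecreasing in $\UU$.

We call the design \emph{sub-Gaussian} if its rows are independent and, for every $i$ and every unit vector $u$,
\begin{equation}\label{eq:subg}
\Expect\,(u^Tx_i)^2=1
\qquad\mbox{and}\qquad
\Expect\exp\big((u^Tx_i)^2/K^2\big)\leq 2 .
\end{equation}
The first condition is isotropy. The second says that the sub-Gaussian norm of the rows is at most $K$ (the usual definitions of this norm agree up to absolute factors). Throughout, $c=1/(16K^4)$.

\section{Projected Gradient algorithm}

\subsection{Projected gradient}
The method starts at $w_0=0$ and takes unit steps,
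\begin{equation}\label{eq:algo}
w_{t+1/2}=w_t-\frac1nX^T(Xw_t-y),
\qquad
w_{t+1}\in\argmin_{w\in\WW}\|w-w_{t+1/2}\|_2 .
\end{equation}
The minimum is attained since $\WW$ is closed, and ties may be broken in any way.

\subsection{Convergence}
We begin with the deterministic bound \citep[Proposition~4.1]{Roul15}, following the argument of \citet{Fouc12}.

\begin{proposition}\label{prop:conv}
Let $\rho=2\max_{\UU\in\EE_3}\|A\|_\UU$ and $\nu=\frac2n\max_{\UU\in\EE_2}\|X\Pi_\UU\|_2$. For every design $X$, the iterates~\eqref{eq:algo} satisfy
\[
\|w^*-w_t\|_2\leq\rho^t\|w^*\|_2+\frac{1-\rho^t}{1-\rho}\,\nu\|\eta\|_2 ,
\]
where the fraction is read as $t$ when $\rho=1$.
\end{proposition}

\begin{proof}
Let $e=w_t-w^*$, $f=w_{t+1}-w^*$ and $h=w_{t+1/2}-w^*=Ae+\frac1nX^T\eta$. Since $w^*$ is feasible, $\|f-h\|_2^2\leq\|h\|_2^2$. Expanding the square gives
\[
\|f\|_2^2\leq 2f^TAe+\frac2n(Xf)^T\eta\leq\|f\|_2\big(\rho\|e\|_2+\nu\|\eta\|_2\big),
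\]
because $e$ and $f$ lie in a common member of $\EE_3$, and $f$ lies in a member of $\EE_2$. Hence $\|f\|_2\leq\rho\|e\|_2+\nu\|\eta\|_2$, and we conclude by induction on $t$.
\end{proof}

To estimate $\rho$ and $\nu$ on random instances, we will need to control $A$ on one subspace only. Up to its constants the next inequality is classical \citep[Theorem~5.39]{Vers10}. We give it a direct proof.

\begin{proposition}\label{prop:one}
For a sub-Gaussian design, a fixed subspace $\LL$ of dimension $r\geq1$ and any $\delta>0$,
\[
\Prob\big(\|A\|_\LL>\max\{\delta,\delta^2\}\big)\leq 3^r e^{-cn\delta^2}.
\]
\end{proposition}

\begin{proof}
Replacing $X$ by $X\Pi_\LL$ preserves~\eqref{eq:subg}, so we assume $\LL=\reals^r$. Let $\tau=\max\{\delta,\delta^2\}$.

Fix a unit vector $u$ and let $\xi_i=(u^Tx_i)^2$, so that $u^TAu=\frac1n\sum_i(1-\xi_i)$. For $|\lambda|\leq K^{-2}$, comparing power series term by term gives
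\[
\Expect\, e^{\lambda\xi_i}\leq 1+\lambda+\lambda^2K^4\,\Expect\big(e^{\xi_i/K^2}-1\big)\leq e^{\lambda+\lambda^2K^4}.
\]
Jensen's inequality in~\eqref{eq:subg} shows $K\geq1$, so we can apply this to $\pm\lambda$ with $\lambda=\min\{\delta,1\}/(4K^4)$. As $\lambda\tau=\delta^2/(4K^4)$, independence and Markov's inequality yield
\begin{equation}\label{eq:scalar}
\Prob\big(|u^TAu|>\tau/2\big)\leq 2e^{n(\lambda^2K^4-\lambda\tau/2)}\leq 2e^{-cn\delta^2}.
\end{equation}

Now fix $X$ instead, and let $v$ be a unit eigenvector of $A$ with eigenvalue $\pm\|A\|_2$. If a unit vector $u$ makes an angle $\theta\leq\pi/6$ with the line $\reals v$, splitting it along $v$ and $v^\perp$ gives
\[
|u^TAu|\geq(\cos^2\theta-\sin^2\theta)\|A\|_2\geq\|A\|_2/2 .
\]
The double cone of these directions contains the two disjoint balls of radius $1/2$ centered at $\pm v$, and both lie in the ball of radius $3/2$ centered at the origin. Comparing volumes, the cone holds a fraction at least $2\cdot3^{-r}$ of all directions.

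Drawing $u$ uniformly on the sphere, independently of $X$, and integrating in both orders, we get
\[
2\cdot3^{-r}\,\Prob\big(\|A\|_2>\tau\big)\leq\Prob\big(|u^TAu|>\tau/2\big)\leq2e^{-cn\delta^2},
\]
where the last inequality is~\eqref{eq:scalar}.
\end{proof}

Applying this once, to the span of the feasible set, gives the probabilistic bound \citep[Proposition~4.2]{Roul15}. There, $C_0$ and $c$ are unspecified functions of $K$.

\begin{proposition}\label{prop:random}
Let $C_0=4K^2$ and $\delta_p=C_0\sqrt{\frac{pD}{n}}+\sqrt{\frac{1+p\log N}{cn}}$. For a sub-Gaussian design and any $\epsilon\geq0$, with probability larger than $1-e^{-c\epsilon^2n}$,
\[
\frac1{\sqrt n}\max_{\UU\in\EE_2}\|X\Pi_\UU\|_2\leq1+\delta_2+\epsilon
\qquad\mbox{and}\qquad
\max_{\UU\in\EE_3}\|A\|_\UU\leq3\max\{\delta_3+\epsilon,(\delta_3+\epsilon)^2\}.
\]
\end{proposition}

\begin{proof}
Let $\LL$ be the span of $\WW$ and $r$ its dimension. We have $N\geq2^{r-Q}$. Indeed, if $Q=1$ then $r=N=1$. If $Q\geq2$, placing the first $Q$ features in different groups and the others anywhere produces $Q^{d-Q}\geq 2^{r-Q}$ distinct partitions. Since $cC_0^2=1$ and $D=Q$, it follows that
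\[
3^r\leq4^r\leq4^QN^2<e^{2Q+1+2\log N}\leq e^{cn\delta_2^2}.
\]
By Proposition~\ref{prop:one} with $\delta=\delta_2+\epsilon$, we then have $\|A\|_\LL\leq\max\{\delta,\delta^2\}$ with probability larger than $1-e^{-c\epsilon^2n}$. Every $\UU$ in $\EE_2$ or $\EE_3$ is contained in $\LL$, so on this event
\[
\|A\|_\UU\leq\max\{\delta,\delta^2\}
\qquad\mbox{and}\qquad
\frac1n\|X\Pi_\UU\|_2^2\leq1+\|A\|_\UU\leq(1+\delta)^2 .
\]
Both claims follow, as $\delta_2\leq\delta_3$.
\end{proof}

This completes the proof of the convergence result. It shows slightly more, since the factor $3$ can be dropped and $\delta_3$ replaced by $\delta_2$.

\subsection{Sample complexity}
Making $\delta_3$ small requires $n$ of order $Q+\log N$, which is about $d\log Q$ when $2\leq Q\leq d/2$. The logarithm is unnecessary. Let $s>0$ and suppose that
\[
n\geq256K^4(d\log3+s).
\]
Proposition~\ref{prop:one} with $\LL=\reals^d$ and $\delta=1/4$ gives $\|A\|_2\leq1/4$ with probability at least $1-e^{-s}$. On this event $\rho\leq1/2$ and $\nu\leq5/(2\sqrt n)$, so Proposition~\ref{prop:conv} yields
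\begin{equation}\label{eq:rate}
\|w^*-w_t\|_2\leq2^{-t}\|w^*\|_2+\frac{5\|\eta\|_2}{\sqrt n},
\end{equation}
simultaneously for all $Q$, $w^*\in\WW$, $\eta$ and $t$. The next result, which is not needed for convergence, shows that passing to the whole space loses only a constant factor in the number of samples.

\begin{proposition}\label{prop:lower}
If $Q\geq2$, every design satisfies $\rho\geq\sqrt2\,(1-n/d)$. In particular, $\rho<1$ requires $n>(1-1/\sqrt2)\,d$.
\end{proposition}

\begin{proof}
Vectors $z,z'\in\{-1,1\}^d$ are feasible, so $\|Az\|_1=\max_{z'}z'^TAz\leq\rho d/2$. Let $P$ be the orthogonal projector on the kernel of $X$, and let $a_j$ and $p_j$ be the columns of $A$ and $P$. Since $PA=P$, we have $\|a_j\|_2\geq\|p_j\|_2\geq\|p_j\|_2^2$. For $z$ uniform on $\{-1,1\}^d$, Khintchine's inequality \citep{Szar76} states that $\Expect|a^Tz|\geq\|a\|_2/\sqrt2$ for all $a\in\reals^d$. Therefore
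\[
\frac{\rho d}{2}\geq\Expect\|Az\|_1\geq\frac1{\sqrt2}\sum_{j=1}^d\|p_j\|_2^2=\frac{\dim\ker X}{\sqrt2}\geq\frac{d-n}{\sqrt2}.\qedhere
\]
\end{proof}

This bound concerns the contraction factor $\rho$. It does not exclude recovery from fewer samples by other means.

\section{Sparse and clustered linear models}
\citet[Section~5]{Roul15} also treat predictors supported on $k$ features, which are themselves split into $Q\leq k$ groups. The feasible set is still a finite union of subspaces, which is all that the proof of Proposition~\ref{prop:conv} uses.

Here too, partitions need not be enumerated, although supports do. Each member of $\EE_3$ lies in a coordinate subspace of dimension $m=\min\{3k,d\}$. Applying Proposition~\ref{prop:one} with $\delta=1/4$ to each of these, and using $\binom dm3^m\leq(3ed/m)^m\leq(ed/k)^{3k}$, we find that~\eqref{eq:rate} holds with probability at least $1-e^{-s}$ as soon as
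\[
n\geq256K^4\big(3k\log(ed/k)+s\big).
\]
This is the usual sample size of sparse recovery \citep{Bara08}. It does not depend on $Q$, and its order is at most the order $k\log d+Q\log k+(k-Q)\log Q$ obtained by \citet{Roul15}.

For an arbitrary collection $\EE_1$ of $N$ subspaces of dimension at most $D$, the span may be too large for our shortcut. Proposition~\ref{prop:random} nevertheless remains true with $C_0=5K^2$, by restoring the outer union bound. Indeed $cC_0^2>\log3$ in that case, so Proposition~\ref{prop:one} with $\delta=\delta_p+\epsilon$ bounds the probability of failure on some member of $\EE_p$ by $N^p3^{pD}e^{-cn\delta^2}\leq e^{-1-c\epsilon^2n}$. The sum over $p=2,3$ is less than $e^{-c\epsilon^2n}$.

\end{document}
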